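\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title[An estimate of a function of a triangular matrix]{An estimate of an arbitrary analytic function\\ of a triangular matrix\\ by its divided differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{Primary 15A60; Secondary 15A16, 47A60, 65F60}

\keywords{matrix function, Schur decomposition, departure from normality, divided difference, Green's function}


\begin{abstract}
Let $D$ be a diagonal $n\times n$ matrix, let $f$ be analytic near its spectrum, and let $\Delta_k$ be the largest modulus of the divided differences of $f$ of order $k$ at the eigenvalues. It is proved that the largest spectral norm of $f(D+N)$ over strictly upper triangular $N$ with $\|N\|\le\nu$ lies between $M(\nu)=\max_k\nu^k\Delta_k$ and $n^2M(\nu)$. It is also at most $C\varepsilon^{-2}M((1+\varepsilon)\nu)$ for $0<\varepsilon\le1$, where $C$ is an absolute constant. A similar two-sided estimate, with a constant factor in $\nu$, holds when $N$ is measured in any unitarily invariant norm.
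\end{abstract}

\maketitle

\section*{Introduction}
By Schur's theorem, it is enough to estimate the spectral norm of a matrix function $f(B)$ for upper triangular $n\times n$ matrices $B=D+N$. Here $D=\diag(\lambda_1,\dots,\lambda_n)$ carries the eigenvalues, and the size of the strictly triangular part $N$ is Henrici's \emph{departure from normality}~\cite{Henrici}. If $N=0$, then $\|f(B)\|=\max_j|f(\lambda_j)|$. How large can $\|f(B)\|$ become when $N$ has a given size? For the exponential, Van Loan~\cite{VanLoan} proved that
\begin{equation}\label{e:Loan}
\|e^{Bt}\|\le e^{t\max_j\Real\lambda_j}\sum_{k=0}^{n-1}\frac{t^k\|N\|^k}{k!},\qquad t\ge0.\tag{$*$}
\end{equation}
Kurbatov and Kurbatova~\cite{KK19} found an analogue for Green's function of the bounded solutions problem, where $f$ need not be analytic on the convex hull of the spectrum. Both proofs rest on convolution identities that are special to exponentials.

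This paper answers the question for every $f$ and every $D$, up to the factors shown in~\eqref{e:main} below. Let $\Delta_k$ be the largest modulus of the divided differences $f[\lambda_{j_0},\dots,\lambda_{j_k}]$, $j_0<\dots<j_k$, and let
\[
M(\nu)=\max_{0\le k<n}\nu^k\Delta_k.
\]
We prove (Theorem~\ref{t:main} and Corollary~\ref{c:two}) that, in the spectral norm,
\begin{equation}\label{e:main}
M(\nu)\le\max_{\|N\|\le\nu}\|f(D+N)\|\le\min\Bigl\{n^2M(\nu),\ \frac{C}{\varepsilon^2}M\bigl((1+\varepsilon)\nu\bigr)\Bigr\}\tag{$**$}
\end{equation}
for $0<\varepsilon\le1$, with an absolute constant $C$. The only assumption is that $f$ is analytic in some neighbourhood of the eigenvalues, however small. The second upper bound involves neither $n$ nor the diameter of the spectrum. If $N$ is measured in another unitarily invariant norm, a corresponding two-sided estimate holds with $14$ in place of $1+\varepsilon$.

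The closest earlier result for general $f$ is the entrywise inequality $|f(B)|\le\sum_k\Delta_k|N|^k$, where $|N|$ is the matrix of moduli. It follows from a classical formula for the entries of $f(B)$ (Theorem~\ref{t:paths}); see \cite[\S\S~11.1, 11.2]{GVL}. In the spectral norm it may lose a factor exponential in $n$. For instance, if $N$ is the Kronecker product of a nilpotent Jordan block and the rotation by $\pi/4$, then $\|N\|=1$, while $\||N|^k\|=2^{k/2}$ for $k<n/2$. The estimate of Gil'~\cite{Gil93} uses the Frobenius norm of $N$ and the derivatives of $f$ on the convex hull of the spectrum; functions with singularities in the hull are considered in~\cite{Gil12}. For the resolvent, other norms of $N$ are treated in~\cite{GB,Henrici} and in the works cited in~\cite{GB}. Estimates by spectral sets~\cite{CP,PT} need $f$ to be analytic on a large set, such as the numerical range. The sharp estimates in terms of the spectrum and $\|B\|$, see~\cite{SZ}, do not improve when $N$ is small.

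In view of~\eqref{e:Loan}, one might expect that $\|f(B)\|\le C\sum_k\|N\|^k\Delta_k$. This is false for every constant $C$: the exponent $2$ of $n$ in~\eqref{e:main} cannot be made less than $5/4$ (Proposition~\ref{p:example}). We do not determine the best exponent.

Our proof does not expand $f(B)$ in powers of $N$. At each point $z$ of the plane we replace $f$ by its interpolation polynomial at the eigenvalues close to $z$. The jumps of the resulting function are small exactly where the resolvent may be large (Section~\ref{s:rep}). A localization argument then removes the dimension (Section~\ref{s:loc}). Green's function and spectral projectors serve as illustrations (Corollaries~\ref{c:Green} and~\ref{c:proj}).

\section{Divided differences}\label{s:dd}
Throughout, $B=D+N$, where $D=\diag(\lambda_1,\dots,\lambda_n)$ and $N$ is strictly upper triangular. We write $\mathbf1$ for the identity matrix and $R(z)=(z\mathbf1-B)^{-1}$. The function $f$ is analytic in a neighbourhood, not necessarily connected, of the spectrum $\sigma(B)$.

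A matrix norm is called \emph{admissible} if it is induced by a norm on $\mathbb C^n$ and $\|V\|=\max_j|v_{jj}|$ for all diagonal $V$. The norms induced by the $\ell^p$ norms are admissible; $p=2$ gives the \emph{spectral norm}.

For a nonempty set $I\subset\{1,\dots,n\}$, let $f[I]$ be the divided difference of $f$ at the nodes $\lambda_j$, $j\in I$; repeated nodes are understood in the sense of Hermite. Let $p_I$ be the interpolation polynomial of degree less than $|I|$ at these nodes. We put $p_\varnothing=0$ and
\[
\omega_I(z)=\prod_{j\in I}(z-\lambda_j),\qquad \Delta_k=\max_{|I|=k+1}|f[I]|.
\]
In every expression of the form $\max_k(\dots)^k\Delta_k$, the index runs from $0$ to $n-1$ and the term with $k=0$ is $\Delta_0$. By Newton's formula~\cite{deBoor}, for distinct $a,b\notin J$,
\begin{align}
p_{J\cup\{a\}}-p_J&=f[J\cup\{a\}]\,\omega_J,\label{e:add}\\
p_{J\cup\{a\}}-p_{J\cup\{b\}}&=(\lambda_a-\lambda_b)f[J\cup\{a,b\}]\,\omega_J.\label{e:swap}
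\end{align}

\begin{theorem}[{\cite[\S~11.1]{GVL}}]\label{t:paths}
The matrix $f(B)$ is upper triangular, its diagonal entries are $f(\lambda_j)$, and for $a<b$
\[
f(B)_{ab}=\sum_{k\ge1}\ \sum_{a=j_0<\dots<j_k=b}N_{j_0j_1}\cdots N_{j_{k-1}j_k}\,f[\{j_0,\dots,j_k\}].
\]
\end{theorem}

\begin{corollary}\label{c:lower}
Let $0\le k<n$ and $t>0$. There is a strictly upper triangular $N$ with exactly $k$ nonzero entries, all equal to $t$ and lying in different rows and columns, such that some entry of $f(D+N)$ has modulus $t^k\Delta_k$.
\end{corollary}
\begin{proof}
Let $\Delta_k$ be attained at $j_0<\dots<j_k$, and put $t$ in the positions $(j_0,j_1),\dots,(j_{k-1},j_k)$.
\end{proof}

\section{The representation}\label{s:rep}
In this section the norm is admissible. For $r>0$ we put
\[
\Theta(r)=\max\bigl\{\|(\mathbf1-VN)^{-1}\|:\ V\text{ is diagonal},\ \|V\|\le1/r\bigr\}.
\]
This is finite because $(VN)^n=0$. It does not increase with $r$ and does not depend on $D$.

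\begin{proposition}\label{p:res}
Let $z\notin\sigma(B)$ and $r>0$. Suppose that $|z-\lambda_j|\le r$ for $j\in J$ and $|z-\lambda_j|\ge r$ for $j\notin J$. Then
\[
|\omega_J(z)|\,\|R(z)\|\le r^{|J|-1}\Theta(r).
\]
\end{proposition}
\begin{proof}
Let $Z=\diag(z_1,\dots,z_n)$, where $z_j=z-\lambda_j$ for $j\notin J$ and the other $z_j$ are variables. The matrix
\[
\Bigl(\prod_{j\in J}z_j\Bigr)(Z-N)^{-1}=\Bigl(\prod_{j\notin J}z_j\Bigr)^{-1}\adj(Z-N)
\]
is a polynomial in these variables. So its norm on the polydisc $|z_j|\le r$, $j\in J$, is largest at a point where all these moduli equal $r$. At such a point $\|Z^{-1}\|\le1/r$, and $(Z-N)^{-1}=(\mathbf1-Z^{-1}N)^{-1}Z^{-1}$ has norm at most $\Theta(r)/r$.
\end{proof}

For a complex measure $\mu$ on a compact set $E$ disjoint from $\sigma(B)$, we write
\[
\hat\mu(\zeta)=\int\frac{d\mu(z)}{z-\zeta}\quad(\zeta\notin E),\qquad\text{so that}\qquad\hat\mu(B)=\int R(z)\,d\mu(z).
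\]

Fix radii $r_0\ge r_1\ge\dots\ge r_{n-1}>0$, and put $r_{-1}=r_0$ and
\[
\beta_k=\Delta_k\,r_{k-1}^k\,\Theta(r_k),\qquad0\le k<n.
\]
For distinct eigenvalues, let $\Gamma$ be the union of all circles $|z-\lambda_a|=r_k$ and all bisectors $|z-\lambda_a|=|z-\lambda_b|$, $a\ne b$. We call $D$ \emph{generic} if the eigenvalues are distinct, none of them lies on $\Gamma$, and different pairs $\{a,b\}$ have different bisectors. For fixed radii, generic matrices are dense among diagonal ones.

\begin{proposition}\label{p:rep}
Let $D$ be generic. There exist a compact set $E$ of zero area, disjoint from $\sigma(B)$, and a measure $\mu$ on $E$ such that $f(B)=\hat\mu(B)$ and
\begin{align}
\sup_{\zeta\notin E}|\hat\mu(\zeta)|&\le\sum_{k=0}^{n-1}\Delta_kr_k^k,\label{e:sup}\\
\int\|R\|\,d|\mu|&\le n\max_k\beta_k,\label{e:total}\\
\int_{|z-w|<1}\|R\|\,d|\mu|&\le(1+r_0)^2\sum_{k=0}^{n-1}\max_{j\ge k}\frac{\beta_j}{r_j^2},\qquad w\in\mathbb C.\label{e:local}
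\end{align}
\end{proposition}
\begin{proof}
\emph{The measure.} We put
\begin{gather*}
J_a(z)=\{j:|z-\lambda_j|<|z-\lambda_a|\},\qquad\kappa_a(z)=|J_a(z)|,\\
I(z)=\{a:|z-\lambda_a|<r_{\kappa_a(z)}\},\qquad F(z)=p_{I(z)}(z),
\end{gather*}
and call $\kappa_a(z)$ the \emph{rank} of $a$ at $z$. Off $\Gamma$ the ranks form a permutation of $0,\dots,n-1$, and $I(z)$ is locally constant. Since the radii do not increase, $I(z)$ consists of the indices of ranks $0,\dots,|I(z)|-1$. Write $p_{I(z)}$ in Newton's form, adding the nodes in the order of their ranks. By~\eqref{e:add}, the node of rank $k$ contributes at most $\Delta_kr_k^k$ to $|F(z)|$. So $|F|$ does not exceed the right side of~\eqref{e:sup}.

The set $I(z)$ is empty if the distance from $z$ to $\sigma(B)$ exceeds $r_0$. Let $E$ be the part of $\Gamma$ where this distance is at most $r_0$. Orient each curve, and let
\[
d\mu=\frac1{2\pi i}(F_+-F_-)\,dz,
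\]
where $F_+$ and $F_-$ are the limits from the left and from the right. Apply Cauchy's formula to the polynomial $p_{I(z)}$ in each bounded component of $\mathbb C\setminus\Gamma$ and add the results. This gives $\hat\mu=F$ off $\Gamma$, and hence~\eqref{e:sup}. Since $a\in I(\lambda_a)$, we have $\hat\mu(\lambda_a)=f(\lambda_a)$. The eigenvalues are simple, so $\hat\mu(B)=f(B)$.

\emph{The jumps.} We discard the finitely many points that lie on two different curves. Let $\Gamma_a$ be the set of remaining points of $\Gamma$ across which $a$ enters or leaves $I(z)$. For $z\in\Gamma_a$ write $z=\lambda_a+re^{i\theta_a}$ and $J=J_a(z)$. There are two cases.

If $z$ lies on a circle, then all ranks are constant near $z$. Thus $r=r_k$ with $k=|J|$, and $I(z)$ changes between $J$ and $J\cup\{a\}$. Here $|dz|=r\,|d\theta_a|$. By~\eqref{e:add} and Proposition~\ref{p:res},
\[
2\pi\|R\|\,d|\mu|\le\Delta_kr^k\Theta(r)\,|d\theta_a|.
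\]

If $z$ lies on a bisector, then it is the bisector of $\lambda_a$ and some $\lambda_b$. Across it, $a$ and $b$ exchange the ranks $k-1$ and $k$, where $k=|J|+1$. For $I(z)$ to change we need $r_k<r<r_{k-1}$, and then it changes between $J\cup\{a\}$ and $J\cup\{b\}$. The bisector is at distance $|\lambda_a-\lambda_b|/2$ from both nodes, so
\[
|\lambda_a-\lambda_b|\,|dz|=r^2\bigl(|d\theta_a|+|d\theta_b|\bigr).
\]
By~\eqref{e:swap} and Proposition~\ref{p:res},
\[
2\pi\|R\|\,d|\mu|\le\Delta_kr^k\Theta(r)\bigl(|d\theta_a|+|d\theta_b|\bigr).
\]

In both cases we denote the number $k$ by $k(z)$. It satisfies $r_k\le r\le r_{k-1}$ and $\kappa_a(z)\le k$. Therefore, for every Borel set $\Omega$,
\begin{equation}\label{e:angles}
\int_\Omega\|R\|\,d|\mu|\le\frac1{2\pi}\sum_{a=1}^n\int_{\Gamma_a\cap\Omega}\beta_{k(z)}\,|d\theta_a|.
\end{equation}

\emph{The summation.} Let $z$ move away from $\lambda_a$ along a ray. The open discs with centre $z$ and radius $|z-\lambda_a|$ increase, so $\kappa_a(z)$ does not decrease. Hence the points of the ray at which $a\in I(z)$ form an interval beginning at $\lambda_a$. The ray can meet $\Gamma_a$ only transversally, and thus only at the other end of this interval. So $\theta_a$ is one-to-one on $\Gamma_a$, and~\eqref{e:angles} implies~\eqref{e:total}.

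Finally, put $b_k=\max_{j\ge k}\beta_j/r_j^2$, a nonincreasing sequence. For $z\in\Gamma_a$, the rank of $a$ is at most $k(z)$ on the segment $[\lambda_a,z]$. Consequently,
\[
\beta_{k(z)}\le b_{k(z)}r^2\le2\int_0^rb_{\kappa_a(\lambda_a+se^{i\theta_a})}\,s\,ds.
\]
If $|z-w|<1$, this segment lies in the disc $|\zeta-w|<1+r_0$. With $dA$ denoting area, \eqref{e:angles} now gives
\[
\int_{|z-w|<1}\|R\|\,d|\mu|\le\frac1\pi\int_{|\zeta-w|<1+r_0}\sum_{a=1}^nb_{\kappa_a(\zeta)}\,dA(\zeta)=(1+r_0)^2\sum_{k=0}^{n-1}b_k.\qedhere
\]
\end{proof}

\begin{remark}
Computing $f(B)$ from an extension of $f$ whose $\bar\partial$-derivative offsets the growth of the resolvent is an idea of Dyn'kin~\cite{Dynkin}. The function $F$ above is such an extension.
\end{remark}

\section{The localization}\label{s:loc}
In this section the norm is spectral. We show that only the contribution of one unit disc to the integral $\int R\,d\mu$ has to be controlled. The proof combines Vitushkin's localization of Cauchy integrals (see~\cite{Gamelin}) with the Fourier method for commutators of Bhatia, Davis and McIntosh~\cite{BDM}.

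\begin{proposition}\label{p:loc}
Let $\|N\|\le1$, and let $E$ be a compact set of zero area disjoint from $\sigma(B)$. For a complex measure $\mu$ on $E$ put
\[
[\mu]=\sup_{\zeta\notin E}|\hat\mu(\zeta)|+\sup_{w\in\mathbb C}\int_{|z-w|<1}\|R\|\,d|\mu|.
\]
Then $\|\hat\mu(B)\|\le C_0[\mu]$, where $C_0$ is an absolute constant.
\end{proposition}
\begin{proof}
Let $K$ be the least constant that works for the given $B$ and $E$. It is finite, because finitely many unit discs cover $E$. Let $[\mu]\le1$, $X=\hat\mu(B)$, and $L=120$.

\emph{Step 1.} We claim that for all $w\in\mathbb C$ and $x\in\mathbb C^n$
\begin{equation}\label{e:step1}
\|Xx\|\le C_1\|x\|+\frac{6K}L\|(B-w\mathbf1)x\|,\qquad C_1=(2L+1)^2+3.
\end{equation}
Let $\varphi(z)$ equal $1$ for $|z-w|\le L$, vanish for $|z-w|\ge2L$, and be linear in $|z-w|$ in between. Then $|\bar\partial\varphi|\le1/(2L)$. By the Cauchy--Green formula,
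\[
\frac{\varphi(z)-\varphi(\zeta)}{z-\zeta}=\frac1\pi\int\frac{\bar\partial\varphi(v)\,dA(v)}{(z-v)(v-\zeta)}.
\]
Integrating with respect to $d\mu(z)$, we obtain for $\zeta\notin E$
\[
\widehat{\varphi\mu}(\zeta)-\varphi(\zeta)\hat\mu(\zeta)=\frac1\pi\int\frac{\hat\mu(v)\,\bar\partial\varphi(v)}{v-\zeta}\,dA(v).
\]
The integral of $|v-\zeta|^{-1}$ over a disc of radius $2L$ is at most $4\pi L$. So the right side has modulus at most $2$, and the function $G=\hat\mu-\widehat{\varphi\mu}$ satisfies $|G|\le3$ off $E$. This function is the transform of $(1-\varphi)\mu$. Hence it is analytic in the disc $|\zeta-w|<L$ and, by continuity, bounded by $3$ there too.

Define a new measure on $E$ by $d\mu'=(1-\varphi(z))(z-w)^{-1}d\mu$. Then
\[
G(\zeta)=G(w)+\widehat{\mu'}(\zeta)(\zeta-w).
\]
It follows that $|\widehat{\mu'}|\le6/L$ off $E$; inside the disc we use the Schwarz lemma. More precisely, by homogeneity the first term of $[\mu']$ is at most $6/L$ times that of $[\mu]$. Since also $|\mu'|\le|\mu|/L$, we get $[\mu']\le6/L$, and so $\|\widehat{\mu'}(B)\|\le6K/L$. Next, averaging over the unit discs whose centres are within $2L+1$ of $w$ shows that
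\[
\|\widehat{\varphi\mu}(B)\|\le\int_{|z-w|<2L}\|R\|\,d|\mu|\le(2L+1)^2.
\]
Now~\eqref{e:step1} follows from $X=\widehat{\varphi\mu}(B)+G(w)\mathbf1+\widehat{\mu'}(B)(B-w\mathbf1)$.

\emph{Step 2.} Let $P_w$ be the diagonal matrix with entries $(16\pi)^{-1/2}e^{-|\lambda_j-w|^2/32}$. For every $x$,
\[
\int\|P_wx\|^2\,dA(w)=\|x\|^2,\qquad\int\|(D-w\mathbf1)P_wx\|^2\,dA(w)=16\|x\|^2.
\]
As $\|N\|\le1$, this yields $\int\|(B-w\mathbf1)P_wx\|^2\,dA(w)\le25\|x\|^2$. Put
\[
Y=\int P_wXP_w\,dA(w).
\]
For unit vectors $x$ and $y$, the Cauchy--Schwarz inequality and~\eqref{e:step1} give
\begin{equation}\label{e:Y}
|\langle Yx,y\rangle|\le\Bigl(\int\|XP_wx\|^2\,dA(w)\Bigr)^{1/2}\le C_1+\frac{30K}L.
\end{equation}

\emph{Step 3.} We compare $X$ with $Y$. A Gaussian integral shows that $Y_{ab}=e^{-|\lambda_a-\lambda_b|^2/64}X_{ab}$. Let $\xi$ be a standard complex Gaussian variable, $\mathbb E|\xi|^2=1$. Applying $\partial/\partial z$ to the identity $e^{-t|z|^2}=\mathbb E\,e^{2i\sqrt t\Real(\bar\xi z)}$, we find
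\[
1-e^{-|z|^2/64}=z\int_0^{1/64}\bar ze^{-t|z|^2}\,dt=-iz\int_0^{1/64}\mathbb E\bigl[\bar\xi\,e^{2i\sqrt t\Real(\bar\xi z)}\bigr]\frac{dt}{\sqrt t}.
\]
Take $z=\lambda_a-\lambda_b$, and let $U$ be the unitary diagonal matrix with entries $e^{2i\sqrt t\Real(\bar\xi\lambda_j)}$. Then
\[
X-Y=-i\int_0^{1/64}\mathbb E\bigl[\bar\xi\,U(DX-XD)U^{-1}\bigr]\frac{dt}{\sqrt t},
\]
so $\|X-Y\|\le\frac14\|DX-XD\|$. But $X$ commutes with $B$, and therefore $DX-XD=XN-NX$ has norm at most $2\|X\|$. Thus $\|X\|\le2\|Y\|$.

By~\eqref{e:Y}, $\|X\|\le2C_1+K/2$. Taking the supremum over $\mu$, we conclude that $K\le4C_1$.
\end{proof}

\section{The estimate}\label{s:est}
Let $s_1\ge\dots\ge s_n$ be the singular values of $N$, and let
\[
\bar s_k=\frac{s_1+\dots+s_k}k.
\]

\begin{proposition}\label{p:sim}
For each $1\le m\le n$ there is an invertible diagonal matrix $S$ such that, in the spectral norm, $\|S\|\,\|S^{-1}\|\le e^m$ and $\|SNS^{-1}\|\le4\bar s_m$.
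\end{proposition}
\begin{proof}
Put $\delta=\bar s_m-s_m$. If $\delta=0$, then $\|N\|=\bar s_m$ and we take $S=\mathbf1$. Otherwise let $N=\sum s_ju_jv_j^*$ be a singular value decomposition, and put
\[
W=\sum_{j\le m}(s_j-s_m)u_jv_j^*,\qquad h_a=\sum_{j\le m}(s_j-s_m)\bigl(|u_j(a)|^2+|v_j(a)|^2\bigr).
\]
Then $\|N-W\|\le s_m$, $|W_{ab}|\le\sqrt{h_ah_b}$, and $\sum_ah_a=2m\delta$. Divide $[0,m]$ into consecutive intervals of lengths $h_a/(2\delta)$, with midpoints $t_1\le\dots\le t_n$. Let $S=\diag(e^{t_a})$. Since $N$ is strictly upper triangular, $SNS^{-1}$ is the entrywise product $T\circ N$, where $T_{ab}=e^{-|t_a-t_b|}$ for $a\ne b$ and $T_{aa}=0$.

The matrices $T+\mathbf1$ and $\mathbf1$ are positive semidefinite with unit diagonal. By Schur's inequality, entrywise multiplication by either of them does not increase the norm. Hence $\|T\circ(N-W)\|\le2s_m$. Further, the function $t\mapsto e^{-|t-t_a|}$ is convex on every interval except the $a$th, so
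\[
\sum_bT_{ab}h_b\le2\delta\int_{-\infty}^\infty e^{-|t|}\,dt=4\delta.
\]
For unit vectors $x$ and $y$ it follows that
\[
|\langle(T\circ W)x,y\rangle|\le\frac12\sum_{a,b}T_{ab}\bigl(h_a|x_b|^2+h_b|y_a|^2\bigr)\le4\delta.
\]
Thus $\|SNS^{-1}\|\le2s_m+4\delta\le4\bar s_m$.
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{t:main}
Let $B=D+N$ be a complex $n\times n$ matrix, with $D$ diagonal and $N$ strictly upper triangular. Let $f$ be analytic in a neighbourhood of $\sigma(B)$.
\begin{itemize}
\item[(a)] In every admissible norm,
\[
\|f(B)\|\le n^2\max_k\|N\|^k\Delta_k.
\]
\item[(b)] In the spectral norm, for every $\rho>\|N\|$,
\[
\|f(B)\|\le C\Bigl(1-\frac{\|N\|}\rho\Bigr)^{-2}\max_k\rho^k\Delta_k.
\]
\item[(c)] In the spectral norm,
\[
\|f(B)\|\le C\max_k(14\,\bar s_k)^k\Delta_k.
\]
\end{itemize}
Here $C$ is an absolute constant.
\end{theorem}

\begin{remark}
The numbers $\Delta_k$ do not depend on the order of the eigenvalues. So in the spectral norm the theorem applies to an arbitrary matrix, with $N$ taken from any of its Schur forms.
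\end{remark}

\begin{remark}
For norms that do not distinguish $N$ from $|N|$, Theorem~\ref{t:paths} is already sufficient and gives better constants. In the $\ell^1$ and $\ell^\infty$ norms it gives (a) with $n$ in place of $n^2$. It also gives the bound $\sum_k\Delta_k\|N\|_F^k/\sqrt{k!}$ in terms of the Frobenius norm; cf.~\cite{Gil93}. We have not tried to optimize the number $14$ or the constant $C$, which is large in our proof.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{t:main}]
We may assume that $N\ne0$. Replacing $f$ by $p_{\{1,\dots,n\}}$ changes neither $f(B)$ nor the $\Delta_k$. For a fixed polynomial $f$, both sides of each inequality are continuous in $D$. The radii chosen below do not depend on $D$, so we may assume that $D$ is generic. Finally, the statements are invariant under the replacement of $B$, $f(\lambda)$, $\rho$ by $B/c$, $f(c\lambda)$, $\rho/c$, where $c>0$. In each part, $M$ denotes the maximum on the right side, and $\mu$ is the measure from Proposition~\ref{p:rep}.

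(a) Take all $r_k=\|N\|$. The Neumann series for $(\mathbf1-VN)^{-1}$ has $n$ terms, so $\Theta(r_k)\le n$ and $\beta_k\le nM$. Now apply~\eqref{e:total}.

(b) Let $\rho=1$ and $\varepsilon=1-\|N\|$. Take all $r_k=r=1-\varepsilon/2$, so that $1/2\le r<1$. Then $\Theta(r)\le r/(r-\|N\|)\le2/\varepsilon$ and $\beta_k\le2Mr^k/\varepsilon$. Since $\sum r^k\le2/\varepsilon$, estimates~\eqref{e:sup} and~\eqref{e:local} give
\[
[\mu]\le\frac{2M}\varepsilon+\frac{64M}{\varepsilon^2}.
\]
It remains to apply Proposition~\ref{p:loc}.

(c) Let $\|N\|=1$ and take $r_k=5\bar s_{k+1}$. Then $r_0=5$ and $r_k\ge5/(k+1)$. Let $S$ be given by Proposition~\ref{p:sim} with $m=k+1$. For diagonal $V$ we have
\[
(\mathbf1-VN)^{-1}=S^{-1}(\mathbf1-VSNS^{-1})^{-1}S,
\]
and therefore $\Theta(r_k)\le5e^{k+1}$. Also $\Delta_kr_k^k\le\Delta_kr_{k-1}^k\le(5/14)^kM$. With $q=5e/14<1$ we obtain $\beta_k/r_k^2\le(k+1)^2q^kM$. By~\eqref{e:sup} and~\eqref{e:local},
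\[
[\mu]\le M\sum_{k=0}^\infty\bigl((5/14)^k+36(k+1)^3q^k\bigr),
\]
and Proposition~\ref{p:loc} completes the proof.
\end{proof}

\begin{remark}
For generic $D$ and $n\ge2$, the proof of (a) uses at most $2n(n-1)$ of the $2^n-1$ divided differences. There is one for each of the arcs into which the circles $|z-\lambda_a|=\|N\|$ cut one another. Its nodes are the eigenvalues within distance $\|N\|$ of an interior point of the arc. The maximum in (a) may then be restricted to these sets of nodes.
\end{remark}

The next corollary contains~\eqref{e:main}. It shows that the theorem is close to the truth for each individual $f$ and $D$.

\begin{corollary}\label{c:two}
Let $D$ be diagonal, let $f$ be analytic near $\sigma(D)$, and let $\nu>0$. Below, $N$ runs over strictly upper triangular matrices.
\begin{itemize}
\item[(a)] In the norm induced by $\ell^p$, $1\le p\le\infty$,
\[
M(\nu)\le\max_{\|N\|\le\nu}\|f(D+N)\|\le n^2M(\nu).
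\]
For $p=2$ and $0<\varepsilon\le1$, the right side can be replaced by $4C\varepsilon^{-2}M((1+\varepsilon)\nu)$.
\item[(b)] Let $\Phi$ be a unitarily invariant norm, and let $\phi_k$ be its value on an orthogonal projector of rank $k$. Put $M_\Phi(\nu)=\max_k(\nu/\phi_k)^k\Delta_k$. Then, in the spectral norm,
\[
M_\Phi(\nu)\le\max_{\Phi(N)\le\nu}\|f(D+N)\|\le CM_\Phi(14\nu).
\]
\end{itemize}
\end{corollary}
\begin{proof}
For $k\ge1$, the matrix $N$ from Corollary~\ref{c:lower} has $\|N\|=t$ and $\Phi(N)=t\phi_k$. This and the choice $N=0$ give the lower bounds. The upper bounds follow from Theorem~\ref{t:main}. In (b) we use that $\bar s_k\phi_k\le\Phi(N)$. This holds by Ky Fan's dominance theorem \cite[Ch.~IV]{Bhatia}, since the vector with $k$ entries $\bar s_k$ and $n-k$ zeros is weakly majorized by $(s_1,\dots,s_n)$.
\end{proof}

Suppose that $B$ has no eigenvalues on the imaginary axis. For $t>0$, Green's function of the bounded solutions problem is $\mathcal G(B,t)=g_t(B)$, where $g_t(\lambda)=e^{\lambda t}$ in the left half-plane and $g_t(\lambda)=0$ in the right one~\cite{KK19}. The case $t<0$ reduces to this one, because $\mathcal G(B,t)=-\mathcal G(-B,-t)$. Theorem~\ref{t:main} takes the position of every eigenvalue into account. If only the spectral gap and the number of eigenvalues on each side of it are known, it gives the following.

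\begin{corollary}\label{c:Green}
Let $m\ge1$ eigenvalues of $B$ satisfy $\Real\lambda\le-\gamma^-<0$, and let the other $n-m$ satisfy $\Real\lambda\ge\gamma^+>0$. Put $\gamma=\gamma^-+\gamma^+$, and let $c_{pq}(t)$ be the coefficient of $s^{p-1}$ in the Taylor series of $e^{ts}(\gamma-s)^{-q}$. Then, in every admissible norm,
\[
\|\mathcal G(B,t)\|\le n^2e^{-\gamma^-t}\max_{1\le p\le m,\ 0\le q\le n-m}\|N\|^{p+q-1}c_{pq}(t),\qquad t>0.
\]
\end{corollary}
\begin{proof}
Let $I=I_-\cup I_+$ correspond to $p$ eigenvalues on the left and $q$ on the right. If $p=0$, then $g_t[I]=0$. Otherwise the contour integral for divided differences shows that $g_t[I]=h[I_-]$, where $h(z)=e^{zt}/\omega_{I_+}(z)$. At any point with $\Real z\le-\gamma^-$, the Taylor coefficients of $h$ are majorized by those of $e^{-\gamma^-t}e^{ts}(\gamma-s)^{-q}$ at $s=0$. So the Hermite--Genocchi formula~\cite{deBoor} gives $|g_t[I]|\le e^{-\gamma^-t}c_{pq}(t)$.
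\end{proof}

\begin{remark}
This bound depends on $\|N\|$, as in~\cite{KK19}, and has degree at most $m-1$ in $t$, as in~\cite{KK18}. As $t\to+0$, the coefficient of $\|N\|^k$ under the maximum tends to a limit not exceeding $(2/\gamma)^k$. The corresponding coefficient in~\cite{KK19} is $\binom{2k}k\gamma^{-k}$, which is of order $(4/\gamma)^k/\sqrt k$.
\end{remark}

The following application needs the independence of the dimension.

\begin{corollary}\label{c:proj}
Let the eigenvalues be distinct, let $\nu>0$, and put
\[
\Lambda(\nu)=\max_a\prod_{j\ne a}\max\Bigl\{1,\frac\nu{|\lambda_j-\lambda_a|}\Bigr\}.
\]
If $\|N\|\le\nu$ in the spectral norm, then for all $f$
\[
\|f(B)\|\le4C\Lambda(4\nu)\max_j|f(\lambda_j)|.
\]
In particular, all spectral projectors of $B$ have norm at most $4C\Lambda(4\nu)$. For some such $N$, one of them has norm at least $\Lambda(\nu)$.
\end{corollary}
\begin{proof}
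Let $|f(\lambda_j)|\le1$. From $f[I]=\sum_{a\in I}f(\lambda_a)/\omega_{I\setminus\{a\}}(\lambda_a)$ we get $(4\nu)^k\Delta_k\le(k+1)\Lambda(4\nu)$. Hence $M(2\nu)\le\Lambda(4\nu)$, and we apply Theorem~\ref{t:main}(b) with $\rho=2\nu$. For the last claim, let the maximum in $\Lambda(\nu)$ be attained at $a$. Let $f$ equal $1$ near $\lambda_a$ and $0$ near the other eigenvalues. Then $M(\nu)=\Lambda(\nu)$, and Corollary~\ref{c:two} applies.
\end{proof}

\begin{remark}
Let $D=\diag(\lambda_1,\lambda_2,\dots)$ be infinite, with complex $\lambda_j$ and $\inf_{a\ne b}|\lambda_a-\lambda_b|>0$. Then for every bounded strictly upper triangular $N$ on $\ell^2$, however large, $D+N$ has a Riesz basis of eigenvectors. Indeed, for each $j$ it has a unit eigenvector $v_j$ whose last nonzero coordinate is the $j$th, and these vectors are complete. By the separation, $\Lambda(4\nu)$ is bounded over all finite sections of $D$. So Corollary~\ref{c:proj} shows that finite sums $\sum\pm c_jv_j$ have uniformly comparable norms for all choices of signs. Averaging over the signs, we see that $\|\sum c_jv_j\|^2$ is comparable with $\sum|c_j|^2$. For related results with self-adjoint $D$, see~\cite{MS}.
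\end{remark}

\section{An example}\label{s:example}
The construction below is modelled on the Rudin--Shapiro polynomials~\cite{Rudin}. The norm is spectral, and $c_1,c_2,\dots$ are positive absolute constants.

\begin{proposition}\label{p:example}
For infinitely many $n$ there exist an $n\times n$ matrix $B=D+N$ with $\sigma(B)=\{-1,1\}$ and $\|N\|=1$, and a function $f$ with $f(B)\ne0$, such that
\[
\|f(B)\|\ge c_1n^{5/4}\max_k\Delta_k\ge c_1n^{1/4}\sum_{k=0}^{n-1}\Delta_k.
\]
\end{proposition}
\begin{proof}
Let $L=2^s$ with $s\ge1$, and put $m=L^2$, $h=7m-L$, $n=2h$. We use the matrices
\begin{gather*}
J=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\\
H=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad T=\begin{pmatrix}e^{-i\theta}&0\\0&e^{i\theta}\end{pmatrix}.
\end{gather*}
Choose $U_1,\dots,U_{h-1}\in\{\mathbf1,X,H\}$ so that the word $(TU_1)\cdots(TU_{h-1})$ reads
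\[
(TX)^{2m}\cdot T^{2m-1}H\,T^LH\,T^{2L}H\cdots T^{2^{s-1}L}H\cdot(TX)^{2m}.
\]
Let $B$ be block bidiagonal, with $h$ diagonal blocks $-J$ and superdiagonal blocks $JU_1,\dots,JU_{h-1}$. Then $\|N\|=1$. For $z=i\tan\theta$, $|\theta|<\pi/2$, we have $(z\mathbf1+J)^{-1}=\cos\theta\cdot TJ$. Hence the block $(a,b)$ of $R(z)$, $a<b$, equals
\[
\cos^{b-a+1}\theta\cdot(TU_a)\cdots(TU_{b-1})\,TJ.
\]

Let $a\in\{1,3,\dots,2m-1\}$ and $b\in\{h,h-2,\dots,h-2m+2\}$. Since $(TX)^2=\mathbf1$, only the middle part of the word remains in this product. Multiplying it out, we find that the upper left entry of the block is $\cos^{b-a+1}\theta\cdot u(\theta)$, where
\[
u(\theta)=\frac1{\sqrt{2L}}\sum_{j=1}^L\pm e^{-2i\tau_j\theta},\qquad\tau_j=\frac{m+(2j-1)L}2\in\mathbb Z,
\]
and the signs do not depend on $a$ and $b$. Define
\[
f(\lambda)=\frac1\pi\int_{-\pi/2}^{\pi/2}\frac{\overline{u(\theta)}\,d\theta}{i\tan\theta-\lambda},\qquad\Real\lambda\ne0.
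\]
The matrix $f(B)$ has an $m\times m$ submatrix whose entries are real and not less than $\frac1\pi\int_{-\pi/2}^{\pi/2}\cos^h\theta\,|u|^2\,d\theta$. The function $|u|^2$ has period $\pi/L$ and mean $1/2$. Keeping only $|\theta|\le\pi/(2L)$, we obtain
\[
\|f(B)\|\ge\frac m{2L}\Bigl(\cos\frac\pi{2L}\Bigr)^{7L^2}\ge c_2L.
\]

Now let $I$ have $k+1$ elements, of which $q$ correspond to the eigenvalue $1$. The divided difference of $\lambda\mapsto(z-\lambda)^{-1}$ at these nodes is
\[
\frac1{\omega_I(z)}=(-1)^qe^{2iq\theta}\Bigl(\frac{1+e^{-2i\theta}}2\Bigr)^{k+1}.
\]
Therefore
\[
|f[I]|\le\frac1{\sqrt{2L}}\sum_{j=1}^L2^{-k-1}\binom{k+1}{q+\tau_j}.
\]
The sum vanishes if $k+1<m/2$. Otherwise every binomial probability $2^{-k-1}\binom{k+1}l$ is at most $c_3/L$. These probabilities form a unimodal sequence with sum $1$. So their sum over a progression with step $L$ is at most $1/L$ plus twice the largest of them. Thus $\Delta_k\le c_4L^{-3/2}$ for all $k$. Since $n\le14L^2$, the claim follows.
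\end{proof}

\begin{remark}
Taking $\rho=1+1/n$ in this example, we see that the exponent $2$ in Theorem~\ref{t:main}(b) cannot be made less than $5/4$ either.
\end{remark}

\end{document}
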